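# The Primes of the Transformation Logics over Infinite Semigroups

Claude

*Autonomous unpublished manuscript*

## Abstract

Ronca's Transformation Logics admit temporal operators with infinitely many states, but their expressivity theory rests on the Krohn–Rhodes theorem and covers finite operators. We determine the regular languages of the logic that has the flip-flop and all operators over an *arbitrary* class of semigroups, with finite direct products and unrestricted output functions allowed. Every finite simple group computed by such a logic comes from a single member of the class, through a time-dependent form of division.

For matrix semigroups over fields, commutative semigroups, and groups of subexponential growth, we deduce that the Krohn–Rhodes criterion holds unchanged: a regular language is expressible exactly when each simple group dividing its syntactic semigroup divides a member of the class. For arbitrary groups we prove an alternative: the criterion holds, or the logic expresses every language. The criterion fails for some classes of groups, and the alternative fails for some classes of semigroups. As an application, the regular languages of temporal logic with integer counters and arbitrary tests on them are exactly the solvable ones.

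## 1 Introduction

We extend the expressivity theory of the Transformation Logics [Ronca, 2024] from finite to infinite operators. In the finite case, once the flip-flop is available, the expressivity of operators based on semigroups is governed by finite simple groups, which we call *primes*. A regular language can be assembled from its primes. Conversely, a program can compute a prime only if that prime divides the semigroup of one of its operators. This second fact, *irreducibility*, is what separates the logics from each other.

Many useful operators are infinite, and Ronca's definition allows for them. It is natural to ask whether they can replace the primes.

**Example 1.** *A warehouse monitor observes deliveries, orders, and audits. It maintains the stock level, the time since the last audit, and the storage cost accumulated since then. It raises an alarm when these numbers satisfy some condition. Its alarms are read by further monitors of the same kind.*

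**Example 2.** *Five jobs wait in a queue, and each event swaps two neighbours. A monitor must report whether the queue is in its original order.*

The second example, a version of Ronca's ranking example, involves the prime $A_5$. Can some combination of the monitors in the first example solve it, if their conditions may be arbitrary?

The classical argument does not answer this question. It embeds a program in a wreath product, and irreducibility fails for wreath products of infinite semigroups. Already $\mathbb Z\wr\mathbb Z$ contains a free semigroup of rank two, so every finite group divides it. However, the definitions of a program exchange only finitely many bits per step. We show that this restores irreducibility, in a modified form, for all semigroups. In particular, the answer to the question is no.

**Summary of the contribution.** For a class $\mathbf S$ of semigroups, let $\mathcal L(\mathcal F,\mathbf S)$ have the flip-flop and all operators whose semigroup divides a finite direct product of members of $\mathbf S$. Output functions are unrestricted.

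- We determine the regular languages of $\mathcal L(\mathcal F,\mathbf S)$ for every $\mathbf S$. If some member has an element of infinite order, they are the languages each of whose primes *sequentially divides* a member. Otherwise ordinary division is the right condition. Operators that read the future add no regular languages (Theorem 1).
- When some member has an element of infinite order, we characterise the logics that express every language. Expressing the Dyck language with two kinds of brackets already suffices (Theorem 2).
- For matrix semigroups over fields, commutative semigroups, and groups of subexponential growth, ordinary division gives the exact answer. For arbitrary groups it does so unless the logic expresses every language (Theorems 3–5).
- We give a periodic semigroup and a periodic group that each produce new primes when combined with $\mathbb Z$ (Theorem 6).

All results are free of complexity-theoretic assumptions.

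**Appendix.** Part A contains the preliminary results. Part B proves the theorems in the order in which they are stated.

## 2 Preliminaries

### 2.1 Semigroups and Languages

We write $\mathbb B=\{0,1\}$. For a semigroup $S$, we write $S^1$ for $S$ with an identity adjoined. The *opposite* of $S$ has the reversed multiplication. A semigroup *divides* $S$ if it is a homomorphic image of a subsemigroup of $S$.

A semigroup is *periodic* if every element has an idempotent power. Otherwise it contains a copy of the positive integers under addition, and every finite cyclic group divides it. It has *subexponential growth* if $|A^n|^{1/n}\to1$ for every finite non-empty subset $A$. A *matrix semigroup* is a semigroup of $d\times d$ matrices over a field, for some $d$.

A *prime* is a non-trivial finite simple group, and its identity is written $1$. Languages consist of non-empty words. The *primes of a regular language* are those dividing its syntactic semigroup. The language is *solvable* if all its primes are cyclic. It is star-free iff it has no primes [Schützenberger, 1965].

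### 2.2 The Transformation Logics

An *operator* $\mathcal T=\langle X,T,\phi,\psi\rangle$ has a domain $X$, a set $T$ of maps $X\to X$, an input function $\phi:\mathbb B^m\to T$, and an output function $\psi:X\to\mathbb B^n$. Its *semigroup* is generated by the finitely many maps $\phi(\mu)$, composed from left to right. The *flip-flop* $\mathcal F$ has domain $\mathbb B$. Its semigroup $F$ consists of the identity and the two constant maps.

A *program* is a finite set of definitions with acyclic dependencies. There are three kinds.

- A static definition computes a Boolean function of other variables.
- A delay definition returns the previous value of a variable, and is false at the first position.
- A transformation definition $p_1,\dots,p_n:=\mathcal T(q_1,\dots,q_m\mid x_0)$ gives its head the value $\psi(x_0\,\phi(\mu_1)\cdots\phi(\mu_t))$ at time $t$. Here $\mu_i$ is the value of the body variables at time $i$.

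A program with a designated variable *expresses* the language of inputs on which that variable is true at the last position. Other finite alphabets are represented by a surjection from a set of bit vectors.

We use the decomposition half of the Krohn–Rhodes theorem in the following form.

**Fact 1** [Krohn and Rhodes, 1965; Ronca, 2024]. *Every regular language is expressed by a program whose operators are the flip-flop and the group operators of its primes. The group operator of $G$ maintains a running product in $G$ and outputs it.*

## 3 Logics over Infinite Semigroups

**Definition 1.** Let $\mathbf S$ be a non-empty class of semigroups. An operator is *over* $\mathbf S$ if its semigroup divides a finite direct product of members of $\mathbf S$. The logic $\mathcal L(\mathcal F,\mathbf S)$ has the flip-flop and all operators over $\mathbf S$.

Direct products let one operator compare several quantities. Its output function may be arbitrary, so our inexpressibility results hold for every choice of outputs. They apply to any Transformation Logic, by taking for $\mathbf S$ the semigroups of its operators. We prove them for a larger logic that can also read the future.

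**Definition 2.** A *two-sided definition* has a semigroup $S$ and functions $f:\mathbb B^m\to S$ and $\psi:S^1\times\mathbb B^m\times S^1\to\mathbb B^n$. If its body takes the values $\mu_1,\dots,\mu_\ell$, its head at time $t$ has the value
$$\psi\big(f(\mu_1)\cdots f(\mu_{t-1}),\ \mu_t,\ f(\mu_{t+1})\cdots f(\mu_\ell)\big).$$
The logic $\mathcal L^{\leftrightarrow}(\mathcal F,\mathbf S)$ consists of the acyclic programs of such definitions in which every $S$ divides a finite direct product of members of $\mathbf S\cup\{F\}$ and their opposites.

This logic contains $\mathcal L(\mathcal F,\mathbf S)$. A static definition ignores both products. A delay definition reads the left product in $F$. A transformation definition takes $f=\phi$ and ignores the right product.

### 3.1 Examples of Operators

**Counters.** An operator over $\{\mathbb Z\}$ can maintain finitely many integer counters and apply any test to their values. Ronca's threshold counters and his operator sameNum are of this kind. So is a *clock*, which outputs any prescribed sequence of bit vectors.

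**Triangular operators.** Call a matrix semigroup *$0/1$-triangular* if its matrices are upper triangular with diagonal entries in $\{0,1\}$. Acting on a vector of registers, such a matrix keeps or resets each register and adds a linear combination of earlier ones. This covers Example 1.

**Matrix and group operators.** Every finite operator has a matrix semigroup, and so does every operator with affine updates in finite dimension. Groups of subexponential growth include the nilpotent groups and the groups of intermediate growth of Grigorchuk [1984].

### 3.2 Sequential Division

A clock lets a program change, from step to step, the way it feeds an operator. The next definition takes this into account.

Let $K$ be either a prime or the plain set $\mathbb B$. For a word $y$ over $K$, let $\pi(y)$ be the product of its letters if $K$ is a prime, and let $\pi(y)=y$ if $K=\mathbb B$.

**Definition 3.** An *encoding* of $K$ in $S$ is a finite or infinite sequence $c=(c_1,c_2,\dots)$ of maps $K\to S$ that take finitely many values altogether. For $y\in K^n$ we write
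$$c(y)=c_1(y_1)\cdots c_n(y_n).$$
An infinite encoding is *faithful* if $c(y)=c(y')$ implies $\pi(y)=\pi(y')$ whenever $|y|=|y'|$. A prime *sequentially divides* $S$ if it has a faithful encoding in $S$. The semigroup $S$ is *branching* if $\mathbb B$ has a faithful encoding in $S$.

Division implies sequential division, by a constant encoding. Likewise, a semigroup with a free subsemigroup of rank two is branching. A branching semigroup has a finite subset $A$ with $|A^n|\ge2^n$, so it does not have subexponential growth.

The restriction to finitely many values is essential. Without it, $c_i(b)=2^ib$ would encode every word in $\mathbb Z$.

## 4 Expressivity Results

Our first result shows that each prime comes from a single member of the class.

**Theorem 1 (Primes).** *Let $\mathbf S$ be a non-empty class of semigroups, and let $L$ be a regular language.*

*(a) If some member of $\mathbf S$ is not periodic, then $\mathcal L(\mathcal F,\mathbf S)$ expresses $L$ iff every prime of $L$ sequentially divides a member of $\mathbf S$.*

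*(b) If every member of $\mathbf S$ is periodic, then $\mathcal L(\mathcal F,\mathbf S)$ expresses $L$ iff every prime of $L$ divides a member of $\mathbf S$.*

*In both cases $\mathcal L^{\leftrightarrow}(\mathcal F,\mathbf S)$ expresses the same regular languages.*

If $G$ does not sequentially divide $S$, every sufficiently long window admits inputs that have the same value in $S$ and realise all products in $G$. Restricting the input to these choices prevents one definition from carrying information between windows. The windows have bounded length, so the argument can be repeated for the next definition.

The same method identifies the logics of maximal expressivity.

**Theorem 2 (All languages).** *Suppose some member of $\mathbf S$ is not periodic. The following are equivalent.*

1. *$\mathcal L(\mathcal F,\mathbf S)$ expresses every language.*
2. *$\mathcal L(\mathcal F,\mathbf S)$ expresses the Dyck language with two kinds of brackets.*
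3. *Some member of $\mathbf S$ is branching.*

Next we ask when sequential division gives more than division. In a group, this can only happen through branching.

**Theorem 3 (Groups).** *If a prime $G$ sequentially divides a group $\Gamma$, then $G$ is a quotient of a subgroup of $\Gamma$, or $\Gamma$ is branching.*

The proof considers a minimal shift-invariant space of faithful encodings. If two inputs stay apart forever on an open set of encodings, they can be reused to store one bit after another. Otherwise the Baire category theorem gives an encoding along which any two inputs of equal length can be brought together. The quotients of its values then form a group that maps onto $G$.

For matrices, the exception disappears.

**Theorem 4 (Matrices).** *Let $S$ be a matrix semigroup or a commutative semigroup. Every non-abelian prime that sequentially divides $S$ divides $S$. Moreover, $S$ is branching iff it has a free subsemigroup of rank two.*

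Say that $\mathbf S$ *obeys the Krohn–Rhodes criterion* if the regular languages of $\mathcal L(\mathcal F,\mathbf S)$ are exactly those each of whose primes divides a member of $\mathbf S$. The preceding results combine as follows.

**Theorem 5 (Krohn–Rhodes alternative).**

1. *Suppose every member of $\mathbf S$ is a matrix semigroup, a commutative semigroup, or a group of subexponential growth. Then $\mathbf S$ obeys the Krohn–Rhodes criterion.*
2. *Suppose every member of $\mathbf S$ is a matrix semigroup, a commutative semigroup, or an arbitrary group. Then $\mathbf S$ obeys the Krohn–Rhodes criterion, or $\mathcal L(\mathcal F,\mathbf S)$ expresses every language.*

In the first case, every program that expresses a regular language is equivalent to one that uses only the flip-flop and finite group operators over $\mathbf S$.

The next result shows that the hypotheses of Theorem 5 cannot be omitted.

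**Theorem 6 (New primes).** *The regular languages of $\mathcal L(\mathcal F,\{\mathbb Z\})$ are solvable. Nevertheless, the following hold.*

1. *For every non-abelian prime $G$ there is a finitely generated periodic semigroup $S$ of polynomial growth such that the regular languages of $\mathcal L(\mathcal F,\{S\})$ are star-free, while $\mathcal L(\mathcal F,\{\mathbb Z,S\})$ expresses $\{y\in G^+:\pi(y)=1\}$. The latter logic does not express every language.*
2. *Let $B$ be the free Burnside group on six generators of a sufficiently large prime exponent $p$. The regular languages of $\mathcal L(\mathcal F,\{B\})$ have no prime other than the cyclic group $C_p$, while $\mathcal L(\mathcal F,\{\mathbb Z,B\})$ expresses every language.*

## 5 Relationship with Counting Logics

We can now answer the question from the introduction.

**Corollary 1.** *Suppose $\mathbb Z\in\mathbf S$ and every member of $\mathbf S$ is commutative or $0/1$-triangular. Then the regular languages of $\mathcal L(\mathcal F,\mathbf S)$, and those of $\mathcal L^{\leftrightarrow}(\mathcal F,\mathbf S)$, are exactly the solvable ones.*

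The logic $\mathcal L^{\leftrightarrow}(\mathcal F,\{\mathbb Z\})$ contains LTL with past and future. It can count the positions to the left and to the right that satisfy given formulas. It can apply any predicate to these counts, the current position, and the input length, and it can nest all these constructs. It therefore contains the counting extension of LTL used by Barceló et al. [2024] to study transformers.

This logic expresses majority. It lies in non-uniform $\mathrm{TC}^0$, since counts are computable in $\mathrm{TC}^0$ and a predicate on $O(\log n)$ bits has a table of polynomial size. By Barrington's theorem [1989], the absence of non-solvable regular languages from it would follow from the conjecture $\mathrm{TC}^0\ne\mathrm{NC}^1$. Corollary 1 proves this consequence unconditionally.

## 6 Related Work

For finite operators, Theorem 1 reduces to the Krohn–Rhodes theorem as applied by Ronca [2024]. Temporal logics with finite group operators were studied earlier by Baziramwabo et al. [1999]. Decomposition theorems for infinite semigroups were given by Henckell et al. [1988] and by Elston and Nehaniv [2002]. Their focus is the existence of decompositions, whereas ours is irreducibility under finite interfaces.

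Infinite operators with finite interfaces are close to the typed monoids of Krebs et al. [2007]. The nearest predecessor of our lower bound is due to Behle et al. [2009]. They show that non-solvable word problems are not definable in two-variable logic with majority and modular quantifiers and regular numerical predicates. Lemma 3 shares with that work, and with the classical irreducibility proof, the plan of removing one layer at a time. Corollary 1 allows arbitrary predicates on the counts and triangular updates, and Theorem 1 allows arbitrary semigroups.

Yang et al. [2026] characterise the regular languages of C-RASP through typed wreath products of $\mathbb Z$ with sign tests. They also observe that the untyped wreath product recognises every language. Their logic has neither the flip-flop nor modular tests, and our results do not imply their characterisation. Krebs and Sreejith [2012] prove related lower bounds for first-order logic with addition and finite monoid quantifiers.

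Our encodings are programs over semigroups, in the sense of Barrington and Thérien [1988], that read the input once and in order. The last step of Theorem 3 adapts Ore's construction of a group of fractions [1931]. Theorem 4 uses the standard passage to matrices of minimal rank, together with the extension by Okniński and Salwa [1995] of the alternatives of Tits and Rosenblatt. The semigroup in Theorem 6 is a variant of that of Morse and Hedlund [1944].

## 7 Conclusions

The regular languages of every logic $\mathcal L(\mathcal F,\mathbf S)$ are described by a set of primes, each supplied by one member of $\mathbf S$. For matrix semigroups, commutative semigroups, and groups of subexponential growth, these are the primes that the finite theory predicts.

We have assumed throughout that the flip-flop is available. If the output functions are fixed in advance, our conditions remain necessary but need not be sufficient. We leave open whether every finitely generated group of exponential growth is branching.

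## References

- S. I. Adian. *The Burnside Problem and Identities in Groups*. Springer, 1979.
- P. Barceló, A. Kozachinskiy, A. W. Lin, V. Podolskii. Logical languages accepted by transformer encoders with hard attention. *ICLR*, 2024.
- D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS* 38, 1989.
- D. A. M. Barrington, D. Thérien. Finite monoids and the fine structure of NC¹. *JACM* 35, 1988.
- A. Baziramwabo, P. McKenzie, D. Thérien. Modular temporal logic. *LICS*, 1999.
- C. Behle, A. Krebs, S. Reifferscheid. Non-solvable groups are not in FO+MOD+MÂJ₂[REG]. *LATA*, 2009.
- G. Z. Elston, C. L. Nehaniv. Holonomy embedding of arbitrary stable semigroups. *Int. J. Algebra Comput.* 12, 2002.
- R. I. Grigorchuk. Degrees of growth of finitely generated groups and the theory of invariant means. *Izv. Akad. Nauk SSSR Ser. Mat.* 48, 1984.
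- K. Henckell, S. Lazarus, J. Rhodes. Prime decomposition theorem for arbitrary semigroups. *J. Pure Appl. Algebra* 55, 1988.
- A. Krebs, K.-J. Lange, S. Reifferscheid. Characterizing TC⁰ in terms of infinite groups. *Theory Comput. Syst.* 40, 2007.
- A. Krebs, A. V. Sreejith. Non-definability of languages by generalized first-order formulas over (ℕ,+). *LICS*, 2012.
- K. Krohn, J. Rhodes. Algebraic theory of machines I. *Trans. AMS* 116, 1965.
- M. Morse, G. A. Hedlund. Unending chess, symbolic dynamics and a problem in semigroups. *Duke Math. J.* 11, 1944.
- J. Okniński, A. Salwa. Generalised Tits alternative for linear semigroups. *J. Pure Appl. Algebra* 103, 1995.
- A. Yu. Ol'shanskii. On the Novikov–Adyan theorem. *Mat. Sb.* 118, 1982.
- Ø. Ore. Linear equations in non-commutative fields. *Ann. of Math.* 32, 1931.
- A. Ronca. The Transformation Logics. *IJCAI*, 2024. arXiv:2304.09639.
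- M.-P. Schützenberger. On finite monoids having only trivial subgroups. *Inform. Control* 8, 1965.
- J. A. Wolf. Growth of finitely generated solvable groups and curvature of Riemannian manifolds. *J. Differential Geom.* 2, 1968.
- A. Yang, B. Veseli, C. Barloy, M. Cadilhac, A. Krebs, C. Paperman, H. Straubing, M. Hahn. Algebraic decomposition theory for transformer length generalization. arXiv:2608.13433, 2026.

# Appendix

## A Preliminary Results

Throughout, $K$ is a prime or $\mathbb B$.

### A.1 Forgetting

A *selector* of length $n$ is a family $(y_k)_{k\in K}$ of words in $K^n$ with the following property:

- if $K$ is a prime, then $\pi(y_k)=k$ for all $k$;
- if $K=\mathbb B$, then $y_0\ne y_1$.

The one-letter words form a selector. Selectors can be *substituted* into each other. Let $(z_k)$ be a selector of length $n$, and let $(y^1_k),\dots,(y^n_k)$ be selectors. Replacing the $i$-th letter $a$ of each $z_k$ by $y^i_a$, for all $i$, gives a selector.

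A *fibre* of an encoding $c$ of length $n$ is a selector $(y_k)$ of length $n$ such that $c(y_k)$ does not depend on $k$. A semigroup $S$ *forgets* $K$ if for every finite $A\subseteq S$ there is an $N\ge1$ such that every encoding of length $N$ with values in $A$ has a fibre.

**Lemma 1.** *If no prefix of an infinite encoding has a fibre, then some tail of the encoding is faithful. Consequently, $S$ forgets $K$ iff $K$ has no faithful encoding in $S$.*

*Proof.* Let $c$ be such an encoding. If $K=\mathbb B$, then $c$ itself is faithful.

Let $K=G$ be a prime. Choose $n\ge1$ and $s\in S$ so that
$$V=\{\pi(y): y\in G^n,\ c(y)=s\}$$
is as large as possible. Then $V$ is non-empty, and $V\neq G$ because no prefix has a fibre.

Put $c'=(c_{n+2},c_{n+3},\dots)$, and suppose $c'(z)=c'(z')$ with $|z|=|z'|$. Fix $g\in G$. All words $ygz$ and $ygz'$ with $y\in G^n$ and $c(y)=s$ have the same value under $c$. Their products form the set $Vg\pi(z)\cup Vg\pi(z')$, so maximality gives $Vg\pi(z)=Vg\pi(z')$.

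Thus $\pi(z)\pi(z')^{-1}$ lies in the kernel of the action of $G$ on the right translates of $V$. This kernel is a normal subgroup. It is proper because $\emptyset\ne V\ne G$, and hence it is trivial. So $c'$ is faithful.

For the second claim, no prefix of a faithful encoding has a fibre, so $S$ does not forget $K$ when such an encoding exists. Conversely, suppose forgetting fails for $A$. A fibre of a prefix extends to a fibre of the whole finite encoding, by padding all its words with the letter $1$. Hence the finite encodings with values in $A$ that have no fibre form an infinite, finitely branching tree. König's lemma gives an infinite branch, and the first claim applies to it. ∎

**Lemma 2.** *The semigroups that forget $K$ include $F$. They are closed under divisors, opposites, and finite direct products.*

*Proof.* For $F$, take $N=2$. If some $c_2(k)$ is a constant map, fix the second letter to $k$ and vary the first. Otherwise every $c_2(k)$ is the identity, and we fix the first letter and vary the second. In either case we obtain a fibre.

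Closure under subsemigroups is immediate. For a homomorphic image, choose a preimage of each element of $A$ and lift the encoding. For the opposite, reverse the encoding and the words; when $K$ is a prime, also invert every letter.

For $S_1\times S_2$, let $A\subseteq A_1\times A_2$ with $A_1,A_2$ finite. Take $N_1$ for $A_1$, and take $N_2$ for the finite set $A_2^{N_1}\subseteq S_2$. Split an encoding of length $N_1N_2$ into $N_2$ windows of length $N_1$. In each window choose a fibre of the first coordinate. The second coordinates of the chosen words define an encoding of length $N_2$ with values in $A_2^{N_1}$. Take a fibre of this encoding, and substitute into it the fibres chosen in the windows. Both coordinates are constant on the result. ∎

### A.2 Programs That Forget

Consider a two-sided definition and an input. The *weight* of a segment of the input is the product of the elements $f(\mu_t)$ over its positions. A *context* is a pair $(p,q)$ of possibly empty words.

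**Lemma 3.** *Let $P$ be a two-sided program with input alphabet $\Sigma$, all of whose semigroups forget $K$. Let $v:K^+\to\Sigma^+$ be a homomorphism, and let $C$ be a finite set of contexts. There is a selector $(y_k)$ such that, for each $(p,q)\in C$, the following data on the input $p\,v(y_k)\,q$ do not depend on $k$:*

1. *the weight of $v(y_k)$ for each definition;*
2. *the values of all variables at the positions of $p$ and $q$.*

*Proof.* Call a pair of a definition and a context a *task*. Number the tasks $1,\dots,s$ so that, for each context, the definitions appear in dependency order.

Put $\ell_0=\max_k|v(k)|$. For $j=1,\dots,s$, let $A_j$ be the finite set of non-empty products of at most $\ell_{j-1}$ values of the function $f$ of task $j$. Let $N_j$ be the length that forgetting provides for $A_j$, and put $\ell_j=N_j\ell_{j-1}$. Finally put $n_j=N_{j+1}\cdots N_s$ for $0\le j\le s$, so that $n_s=1$.

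At stage $j$ we have selectors $(y^1_k),\dots,(y^{n_j}_k)$ with $|v(y^i_k)|\le\ell_j$. We consider the inputs
$$p\;v(y^1_{k_1})\cdots v(y^{n_j}_{k_{n_j}})\;q,$$
and call $v(y^i_{k_i})$ the $i$-th *block*. We maintain two properties for each of the first $j$ tasks, in its own context.

- (W) The weight of each block is independent of $k_1,\dots,k_{n_j}$.
- (V) The values of the head in block $i$ depend only on $k_i$. Its values in $p$ and $q$ are independent of $k_1,\dots,k_{n_j}$.

At stage $0$, use one-letter selectors. Input variables satisfy (V) at every stage.

To pass from stage $j-1$ to stage $j$, note that the body variables of task $j$ satisfy (V). So the weight of block $i$ has the form $c_i(k_i)\in A_j$. Split this encoding into $n_j$ windows of length $N_j$. Choose a fibre in each window, and substitute the old selectors of that window into it. This gives $n_j$ new selectors, with blocks of length at most $\ell_j$.

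The new inputs are among the old ones. Each new block is a sequence of old blocks whose choices are determined by the new choice. Hence the earlier tasks retain (W) and (V).

Task $j$ satisfies (W) by the choice of fibres, and its body values in $p$ and $q$ are fixed. At a position in block $i$, all three arguments of $\psi$ are therefore determined by $k_i$ and the place of the position within the block. At a position in $p$ or $q$, they are fixed. So task $j$ satisfies (V).

Stage $s$ gives the required selector. ∎

### A.3 Recurrence

Let $\sigma$ be the shift, which deletes the first map of an infinite encoding.

**Lemma 4.** *Suppose $K$ has a faithful encoding in $S$. There is a non-empty compact metrisable space $\Omega$ of faithful encodings, with values in one finite set and with $\sigma\Omega\subseteq\Omega$, that has the following property. For every open $U\subseteq\Omega$, every $\omega\in U$, and every $m\ge1$, there are times $0=t_1<t_2<\cdots$ such that $\sigma^{t_j}\omega\in U$ for all $j$, and the gaps $t_{j+1}-t_j$ are bounded and at least $m$.*

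*Proof.* Let $A$ be the set of values of a faithful encoding. The infinite encodings with values in $A$ form a compact metrisable space in the product topology. The faithful ones form a closed subset, since any violation occurs in a finite prefix. This subset is closed under $\sigma$: a violation for $\sigma\omega$ gives one for $\omega$ after the same letter is prepended to both words.

By compactness and Zorn's lemma, it has a minimal non-empty closed subset $\Omega$ with $\sigma\Omega\subseteq\Omega$.

Let $U\subseteq\Omega$ be open and non-empty. The points whose forward orbit avoids $U$ form a proper closed invariant subset of $\Omega$, which must be empty. By compactness, $\Omega=\bigcup_{i=0}^R\sigma^{-i}U$ for some $R$. So we can always choose $t_{j+1}$ between $t_j+m$ and $t_j+m+R$. ∎

**Lemma 5.** *Suppose $K$ has a faithful encoding in a matrix semigroup $S$. Then there are a finitely generated subsemigroup $T\subseteq S$ and a $T$-invariant space $W$ of column vectors such that restriction to $W$ is a homomorphism $\rho:T\to\mathrm{GL}(W)$, and $K$ has a faithful encoding in $\rho(T)$.*

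*Proof.* Take $\Omega$ from Lemma 4. Choose $\omega\in\Omega$ and $z\in K^+$ so that $e=\omega(z)$ has the least possible rank $r$. Faithfulness gives $r>0$, since otherwise all extensions of $z$ would have value zero. Let $W$ be the column space of $e$.

Apply Lemma 4 with $m=|z|+1$ to the open set of encodings whose first $|z|$ maps agree with those of $\omega$. For each $j$, choose a selector $(y^j_k)$ of length $t_{j+1}-t_j$ all of whose words begin with $z$. This is possible because at least one letter follows $z$. Put
$$d_j(k)=(\sigma^{t_j}\omega)(y^j_k).$$
The gaps are bounded, so there are finitely many of these matrices. Let $T$ be the semigroup they generate.

Each $d_j(k)$ has $e$ as a left factor, so its image lies in $W$. Moreover,
$$d_j(k)\,e=(\sigma^{t_j}\omega)(y^j_kz)$$
has rank at least $r$. Hence $d_j(k)$ maps $W$ onto $W$, and $\rho$ takes values in $\mathrm{GL}(W)$.

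Suppose $\rho(d(x))=\rho(d(x'))$ with $x,x'\in K^n$. Then $d(x)e=d(x')e$, that is,
$$\omega(y^1_{x_1}\cdots y^n_{x_n}z)=\omega(y^1_{x'_1}\cdots y^n_{x'_n}z).$$
Since $\omega$ is faithful and the $(y^j_k)$ are selectors, $\pi(x)=\pi(x')$. So $(\rho\circ d_j)_{j\ge1}$ is a faithful encoding. ∎

## B Proofs

### B.1 Proof of Theorem 1

**Sufficiency.** By Fact 1, it suffices to simulate the group operator of each prime $G$ of $L$. If $G$ divides a member of $\mathbf S$, that operator is already over $\mathbf S$. This settles case (b).

In case (a), let $c$ be a faithful encoding of $G$ in some $S\in\mathbf S$. The additive semigroup $\mathbb N_{>0}$ embeds in a member of $\mathbf S$, so clocks are available. Only finitely many maps occur in $c$. Use a clock that outputs the name of $c_t$ at time $t$.

A second operator has domain $S^1\times\mathbb N$ and starts at $(1,0)$. On reading $g\in G$ and the name of a map $\gamma$, it moves from $(s,t)$ to $(s\,\gamma(g),t+1)$. Unused names are treated as the name of $c_1$. Its semigroup divides $S\times\mathbb N_{>0}$, so it is over $\mathbf S$.

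After reading $y$, its state is $(c(y),|y|)$. By faithfulness this state determines $\pi(y)$. We can therefore choose its output function to reproduce the output of the group operator.

**Necessity.** Suppose a program $P$ of $\mathcal L^{\leftrightarrow}(\mathcal F,\mathbf S)$ expresses $L$, and let $G$ be a prime of $L$. Let $\eta:\Sigma^+\to M$ be the syntactic morphism, and let $\theta$ map a subsemigroup of $M$ onto $G$. Choose words $v(g)$ with $\theta(\eta(v(g)))=g$, and extend $v$ to a homomorphism.

Since $M$ is finite, some finite set $C_0$ of contexts distinguishes all its elements. Hence:

(†) If $\pi(y)\ne\pi(y')$, then for some $(p,q)\in C_0$ exactly one of $p\,v(y)\,q$ and $p\,v(y')\,q$ is in $L$.

*Case (a).* Suppose $G$ sequentially divides no member of $\mathbf S$. By Lemmas 1 and 2, all semigroups of $P$ forget $G$. Apply Lemma 3 to the contexts $(p,v(1)q)$ with $(p,q)\in C_0$. The last position of each input lies in the context. Hence, for each $(p,q)\in C_0$, membership of $p\,v(y_g1)\,q$ in $L$ does not depend on $g$. This contradicts (†).

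*Case (b).* Suppose $G$ divides no member of $\mathbf S$. We first prove that every semigroup $S$ of $P$ has the following property.

(∗) For every map $\gamma:G\to S$, some prefix of the constant encoding $c=(\gamma,\gamma,\dots)$ has a fibre whose value is idempotent.

First let $S$ be any periodic semigroup that $G$ does not divide. If no prefix has a fibre, then $c$ is faithful by Lemma 1, since $c$ equals all its tails. Choose $r\ge1$ with $e=\gamma(1)^r$ idempotent, and put $a_g=\gamma(g)\gamma(1)^{2r-1}$. Then $a_ge=a_g$.

Suppose $a_{g_1}\cdots a_{g_m}=a_{h_1}\cdots a_{h_n}$ with $m\le n$. Appending $2(n-m)$ factors $e$ to the left side does not change it. Both sides are then values under $c$ of words of length $2rn$, so $g_1\cdots g_m=h_1\cdots h_n$. Thus $a_g\mapsto g$ extends to a homomorphism onto $G$, which is a contradiction. So a fibre exists.

This argument applies to $F$, to the members of $\mathbf S$, and to their opposites. For a finite direct product of these, take a fibre $(z_g)$ of the first coordinate. Then treat the second coordinate of the map $g\mapsto c(z_g)$ in the same way, substitute, and continue through all coordinates. For a divisor of such a product, lift $\gamma$.

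All these semigroups are periodic. If a fibre $(z_g)$ has value $s$ and $s^r$ is idempotent, then $(z_gz_1^{r-1})$ is a fibre with value $s^r$. This proves (∗).

Now process the tasks for the contexts $C_0$ in the order used in Lemma 3. We maintain one selector $(y_g)$ and two words $x,x'\in G^+$, and consider all inputs
$$p\;v(x)\;v(y_{g_1})\cdots v(y_{g_n})\;v(x')\;q\qquad(n\ge1).$$
Call $p\,v(x)$ and $v(x')\,q$ the *margins*. For each processed task we require two things. The values of its head in block $i$ are a function of $g_i$ alone, and this function is the same for all $i$ and $n$. Its values in the margins are fixed. Initially $y_g=g$ and $x=x'=1$.

For the next task, the weight of block $i$ is $\gamma(g_i)$ for a single map $\gamma$, and the margins have fixed weights $a$ and $b$. By (∗), there is a fibre with idempotent value $e$. Substitute $(y_g)$ into it to obtain the new selector $(y'_g)$. Replace $x$ by $xy'_1$, and $x'$ by $y'_1x'$.

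Earlier tasks retain the invariant, because the new inputs have the old form. For the present task, the weight of everything before a new block is $ae$, and the weight of everything after it is $eb$. The weight after the new left margin is also $eb$, and the weight before the new right margin is $ae$. So this task satisfies the invariant as well.

At the end, for each $(p,q)\in C_0$, membership of $p\,v(xy_gx')\,q$ in $L$ does not depend on $g$. This contradicts (†). ∎

### B.2 Proof of Theorem 2

Condition 1 clearly implies condition 2.

Assume condition 2, with program $P$, and suppose no member of $\mathbf S$ is branching. By Lemmas 1 and 2, all semigroups of $P$ forget $\mathbb B$. Apply Lemma 3 with the empty context, letting $v(0)$ and $v(1)$ be the two opening brackets. We obtain distinct words $u_0,u_1$ of opening brackets that have the same weight for every definition.

The definitions of $P$ ignore right products. By induction on time and on the dependency order, all variables agree on every common continuation of $u_0$ and $u_1$. But the word of closing brackets that matches $u_0$ does not match $u_1$. This contradiction proves condition 3.

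Assume condition 3, with a faithful encoding of $\mathbb B$ in $S\in\mathbf S$. Let $L$ be a language over $\mathbb B^m$. Multiplying the maps of the encoding in consecutive groups of $m$ gives maps $d_t:\mathbb B^m\to S$. They take finitely many values, and the pair $(d_1(w_1)\cdots d_t(w_t),\,t)$ determines $w_1\cdots w_t$. As in B.1, a clock and one operator over $\mathbf S$ maintain this pair. Let the output say whether the word it determines is in $L$. This proves condition 1. ∎

### B.3 Proof of Theorem 3

Take $\Omega$ from Lemma 4. Say that two words $u,u'\in G^+$ of equal length *merge along* $\omega$ if $\omega(ux)=\omega(u'x')$ for some $x,x'\in G^*$ of equal length. Let $Z_{u,u'}$ be the set of $\omega\in\Omega$ along which they do not merge. This set is closed, because merging is witnessed by a finite prefix of $\omega$.

*Case 1: some $Z_{u_0,u_1}$ contains a non-empty open set $U$.* Apply Lemma 4 to some $\omega\in U$ with $m=|u_0|$. For $b\in\mathbb B$ put
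$$d_j(b)=(\sigma^{t_j}\omega)\big(u_b\,1^{\,t_{j+1}-t_j-m}\big).$$
The gaps are bounded, so $d$ is an encoding of $\mathbb B$.

Suppose $d(y)=d(y')$ for distinct words of equal length, and let $j$ be the first position at which they differ. Cancel the first $j-1$ factors in $\Gamma$. The remaining equality says that $u_0$ and $u_1$ merge along $\sigma^{t_j}\omega\in U$, which is impossible. So $d$ is faithful, and $\Gamma$ is branching.

*Case 2: every $Z_{u,u'}$ has empty interior.* There are countably many such sets. By the Baire category theorem, there is an $\omega\in\Omega$ along which any two words of equal length merge. For words $u,u'$ of equal length put
$$[u,u']=\big(\omega(u)\,\omega(u')^{-1},\ \pi(u)\,\pi(u')^{-1}\big)\in\Gamma\times G,$$
and let $\Delta$ be the set of these pairs. We claim that $\Delta$ is a subgroup.

We have $[u,u']^{-1}=[u',u]$, and $[ux,u'x]=[u,u']$ for every word $x$. Given $[u,u']$ and $[w,w']$, we may therefore assume that all four words have the same length. Choose $x,x'$ of equal length with $\omega(u'x)=\omega(wx')$. Faithfulness gives $\pi(u'x)=\pi(wx')$. Hence
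$$[u,u']\,[w,w']=[ux,u'x]\,[wx',w'x']=[ux,w'x']\in\Delta .$$

The subgroup $\Delta$ projects onto $G$, as the pairs $[g,1]$ show. If $(1,g)\in\Delta$, then $g=1$ by faithfulness. So $\Delta$ is the graph of a homomorphism from a subgroup of $\Gamma$ onto $G$. ∎

### B.4 Proof of Theorem 4

Let $S$ be commutative. In any infinite encoding there are $i<j$ with $c_i=c_j$, and exchanging the letters at these positions preserves the value of a word. For $K=\mathbb B$ this rules out faithfulness. For a non-abelian prime it does so too: put two non-commuting elements at positions $i$ and $j$, and the identity elsewhere. Thus $S$ is not branching, and no non-abelian prime sequentially divides it. It also has no free subsemigroup of rank two.

For matrices we use two published results.

- A finitely generated subsemigroup of $\mathrm{GL}_r$ over a field that has no free subsemigroup of rank two generates a group with a nilpotent normal subgroup of finite index [Okniński and Salwa, 1995].
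- A finitely generated group with a nilpotent subgroup of finite index has polynomial growth [Wolf, 1968].

Let $K$ be $\mathbb B$ or a non-abelian prime, with a faithful encoding in a matrix semigroup $S$. Take $T$ and $\rho$ from Lemma 5, and let $\Gamma$ be the group generated by $\rho(T)$.

Suppose $\rho(T)$ has a free subsemigroup of rank two. Preimages of its two generators generate a free subsemigroup of $S$. This in turn contains free semigroups of every finite rank, so every prime divides $S$, and we are done.

Otherwise $\Gamma$ has a nilpotent normal subgroup $\Lambda$ of finite index. Then $\Gamma$ has polynomial growth and is not branching, so $K$ is a non-abelian prime $G$. By Theorem 3, some subgroup $H\le\Gamma$ maps onto $G$. The image of $H\cap\Lambda$ is a nilpotent normal subgroup of $G$, and hence trivial. Therefore $G$ divides $\Gamma/\Lambda$.

The image of $T$ in the finite group $\Gamma/\Lambda$ is a subsemigroup that generates it, so it is the whole group. Thus $G$ divides $T$, and hence $S$.

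Finally, a free subsemigroup of rank two makes $S$ branching, by a constant encoding. ∎

### B.5 Proof of Theorem 5

If all members of $\mathbf S$ are periodic, both claims follow from Theorem 1(b).

Otherwise every cyclic prime divides a member of $\mathbf S$. By Theorem 1(a), the criterion can then fail only if some non-abelian prime sequentially divides a member $S$ without dividing it. By Theorem 4, such an $S$ is neither commutative nor a matrix semigroup. So it is a group, and it is branching by Theorem 3.

Under the first hypothesis this contradicts subexponential growth. Under the second, Theorem 2 shows that the logic expresses every language. ∎

### B.6 Proof of Theorem 6

The claim about $\mathbb Z$ follows from Theorem 5. For the two constructions, let $\tau=\tau_1\tau_2\cdots$ be Thue's infinite word over a three-letter alphabet $D$. It contains no factor $ww$ with $w$ non-empty, and it has $O(n)$ factors of length $n$.

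**Part 1.** Let $S$ consist of a zero and all pairs $(u,g)$, where $u$ is a non-empty factor of $\tau$ and $g\in G$. Put $(u,g)(u',g')=(uu',gg')$ if $uu'$ is a factor of $\tau$, and let the product be zero otherwise. This is the quotient of $D^+\times G$ by an ideal. It is generated by $D\times G$ and has polynomial growth.

Every element of $S$ has square zero. So $S$ is periodic, and every subsemigroup contains the zero, which shows that no prime divides $S$. By Theorem 1(b), the regular languages of $\mathcal L(\mathcal F,\{S\})$ are star-free.

The encoding $c_i(g)=(\tau_i,g)$ is faithful, since $c(y)=(\tau_1\cdots\tau_{|y|},\pi(y))$. The construction in B.1 therefore simulates the group operator of $G$ in $\mathcal L(\mathcal F,\{\mathbb Z,S\})$. Both $\mathbb Z$ and $S$ have polynomial growth, so neither is branching. By Theorem 2, this logic does not express every language.

**Part 2.** We use the following consequence of the Novikov–Adian theory [Adian, 1979; Ol'shanskii, 1982]. In a free Burnside group of sufficiently large odd exponent, a non-empty freely reduced word that contains no square is not the identity.

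Every prime dividing $B$ has exponent $p$. It is therefore a $p$-group, and so equals $C_p$. Theorem 1(b) gives the first claim.

Index the six generators of $B$ by $D\times\mathbb B$, and put $c_i(b)=(\tau_i,b)$. Let $y\ne y'$ have equal length. The word $c(y)\,c(y')^{-1}$ freely reduces to $u\,u'^{-1}$, where $u$ and $u'$ are non-empty positive words whose first coordinates spell a prefix of $\tau$.

Neither $u$ nor $u'$ contains a square. A square that crosses from $u$ into $u'^{-1}$ would contain a negative letter before a positive one, which is impossible. So $c(y)\ne c(y')$ in $B$. Thus $B$ is branching, and Theorem 2 applies to $\{\mathbb Z,B\}$. ∎

### B.7 Proof of Corollary 1

Every cyclic prime divides $\mathbb Z$. By Theorem 1(a), it remains to show that no non-abelian prime $G$ sequentially divides a member $S$ of $\mathbf S$. For commutative $S$, this was shown in B.4.

Suppose $G$ sequentially divides a $0/1$-triangular semigroup $S$. Take $T$, $W$, and $\rho$ from Lemma 5. Let $V_i$ be the span of the first $i$ standard basis vectors, and put $W_i=W\cap V_i$. Each $W_i$ is $T$-invariant, and $W_i/W_{i-1}$ embeds in $V_i/V_{i-1}$. So every matrix of $T$ acts on this quotient by the scalar $0$ or $1$.

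The action on $W$ is invertible, so the scalar is $1$ whenever the quotient is non-zero. Hence $\rho(T)$ generates a finitely generated unitriangular group $\Gamma$. This group is nilpotent, so it has polynomial growth and is not branching. By Theorem 3, $G$ is a quotient of a subgroup of $\Gamma$. Then $G$ is nilpotent, which is impossible for a non-abelian prime. ∎
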